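# Linearizing Concurrent Multiagent Plans: A Tight Trade-off under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Before a team of agents can carry out a partially ordered plan, its actions must be arranged into a sequence of joint actions. Boutilier and Brafman (2001) suggested that a shortest such sequence is easy to construct. We ask how much concurrency can actually be recovered in a given running time. We consider plans for $n$ agents whose $N$ actions form $w$ chains, linked only by nonconcurrency constraints, and which can be executed with no agent ever idle. For $2\le t\le w/n$, an algorithm running in time $N^{t+O(1)}$ saves $\Omega(ntN/w)$ steps over performing the actions one at a time. We show that, under the Gap Exponential Time Hypothesis (Gap-ETH), this is optimal up to a constant factor. Assuming only $\mathrm P\ne\mathrm{NP}$, and with $w$ unbounded, no polynomial-time algorithm can guarantee savings above $N/(\log N)^\gamma$, for any fixed $n\ge2$ and $\gamma>0$. This last bound also limits every polynomial-time rule for resolving nonconcurrency threats in the POMP planner.

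## 1. Introduction

One reason to give a task to several agents is that they can work at the same time. Boutilier and Brafman (2001) showed that partial-order planning needs little change to allow for this. Their *concurrent nonlinear plans* may require or forbid that two actions be simultaneous, and their planner, POMP, reasons with such requirements. A plan for $n$ agents is executed by choosing an *$n$-linearization*, a sequence of joint actions that respects its constraints. At one extreme is the *strung out* linearization, in which the agents take turns. At the other is a shortest one, which they remark (in their Section 2.4) can be obtained by sweeping through the plan.

Earlier work already gives reason to doubt that the exact optimum is easy to find. Bäckström (1998) relates the parallel execution of plans to graph coloring, with no bound on the number of simultaneous actions. Scheduling chains of unit jobs under resource constraints is NP-hard on two machines (Błażewicz, Lenstra, & Rinnooy Kan, 1983), and related exact problems are hard when parameterized by the number of chains (van Bevern et al., 2016; Bodlaender & Mallem, 2026).

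Approximation bounds are known for richer orderings. Guruswami, Ren, and Tang (2026) rule out every constant ratio for unit jobs on an unbounded number of dedicated machines. Jansen and Ohnesorge (2027) rule out ratios below two on identical machines, using layered orders of the kind proposed by Bazzi and Norouzi-Fard (2015). Giving each layer to its own agent is a natural route to a ratio of $n-\varepsilon$ for general orders, and we do not claim that ratio for general orders as new. That route needs precedence constraints *between* agents. It does not apply to a small team whose tasks are causally independent, and it does not say what additional running time can buy.

To make the question concrete, suppose that two agents share $w$ independent tasks. Each task is a fixed sequence of actions, and certain pairs of actions interfere. We are promised that both agents can be kept busy throughout. Dynamic programming finds such an execution in time about $N^w$, where $N$ is the number of actions. With time only about $N^t$, we can split the tasks into groups of $t$ and handle the groups one after another. This retains roughly a $t/w$ fraction of the concurrency. Two questions arise:

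1. Can a cleverer method retain substantially more in comparable time?
2. When $w$ is large, can any polynomial-time method retain a constant fraction?

The answer to the first is no under Gap-ETH. For $n$ agents and $2\le t\le w/n$, the number of steps that can be saved in time $N^{t+O(1)}$ is $\Theta(ntN/w)$, with constants independent of $n$, $t$ and $w$. The answer to the second is no unless $\mathrm P=\mathrm{NP}$. The main idea is to store the value of a variable in how far one task has run ahead of the others.

Section 2 gives definitions. Section 3 describes the grouping algorithm and states the lower bounds. Section 4 illustrates our reduction, and Section 5 proves it correct and applies it to POMP. Section 6 discusses what remains open.

## 2. Representing Plans and Constraints

We first describe the plans of interest, then the constraint problems and hardness assumptions that we use. We write $[k]=\{1,\dots,k\}$.

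### 2.1 Threaded Plans

**Definition** A *threaded plan* $P$ for $n$ agents is a set of $N$ ground actions partitioned into *threads*. Each thread belongs to one agent and is totally ordered by $<$. Every other constraint has the form $a\ne b$, meaning that $a$ and $b$ may not be concurrent.

Threaded plans are a special case of concurrent nonlinear plans, so our lower bounds hold for the latter as well.

**Definition** An *$n$-linearization* of $P$ is a sequence of joint actions, or *steps*. In each step, every agent performs one of its own actions or a no-op. Every action occurs exactly once, and all constraints are respected. A linearization with $\ell$ steps *saves* $N-\ell$ steps, and $\sigma(P)$ is the largest possible saving. A linearization is *perfect* if it contains no no-op.

We discard steps that consist only of no-ops. A strung out linearization always exists and saves nothing. A perfect one saves $N-N/n\ge N/2$.

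### 2.2 Constraint Systems

**Definition** A *constraint system* has *nodes*, divided into parts $V_1,\dots,V_n$, and a list of *tests*. A test names one node from each part. For each $i<j$ it carries a *check*, which is a binary relation on the values of its $i$th and $j$th nodes. The *value*, $\mathrm{val}$, of the system is the largest fraction of all checks that one assignment satisfies.

Nodes that occur in no test are deleted. An *offset system* is a constraint system in which nodes take arbitrary integer values and every check has the form $x_u-x_v\in D$, for an explicitly listed finite set $D$.

### 2.3 Sources of Hardness

We use Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017) in the deterministic form stated by Dinur and Manurangsi (2018, Conjecture 7).

**Gap-ETH** There are constants $\delta>0$, $\eta\in(0,1)$ and $\Delta\ge1$ with the following property. Consider 3-CNF formulas with $M$ clauses, in which each variable occurs in at most $\Delta$ clauses. No $O(2^{\delta M})$-time algorithm distinguishes those that are satisfiable from those in which every assignment falsifies more than $\eta M$ clauses.

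We call formulas of the second kind *far from satisfiable*.

A *projection game* is a bipartite multigraph with a finite set of labels and, on each edge, a partial map from left labels to right labels. A labeling satisfies an edge if the map sends the label of its left end to that of its right end. The value of the game is the largest fraction of edges satisfied by one labeling.

**Fact** (Dinur & Steurer, 2014, Corollary 1.4) For every constant $\beta>0$, it is NP-hard to decide whether a projection game of size $\Lambda$, with at most $\Lambda$ labels, has value $1$ or value at most $(\log\Lambda)^{-\beta}$.

## 3. Linearizing Threaded Plans

Figure 1 applies the familiar method of approximation by partitioning (see, e.g., Halldórsson, 2000) to a plan with at most $w\le N$ threads.

> GROUP($P,t$)
>
> **Bundling:** Divide the threads into $b=\lceil w/\lfloor t/2\rfloor\rceil$ bundles of at most $\lfloor t/2\rfloor$ threads each, numbered modulo $b$.
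>
> **Grouping:** For each residue $r$ modulo $b$, form groups by uniting each bundle $i$ with bundle $r-i$.
>
> **Linearization:** For each $r$, find a shortest linearization of every group, and concatenate them.
>
> **Selection:** Return the shortest of the $b$ results.

Figure 1: The grouping algorithm

**Theorem 1** *For $2\le t\le w$, GROUP runs in time $N^{t+O(1)}$ and saves at least $t\sigma(P)/(4w)$ steps. If $P$ has a perfect linearization, $n\ge2$ and $nt\le w$, it saves at least $ntN/(16w)$ steps.*

**Proof** A group of $t'\le t$ threads is solved by breadth-first search. A state records how many actions of each thread are done, and a move advances some set of threads by one action each. If the threads have lengths $\ell_i$, there are at most $\prod_i2(\ell_i+1)\le(4N/t')^{t'}\le4N^t$ moves in all.

Note that $2w/t\le b\le4w/t$. Choose $r$ at random, so that two distinct bundles are united with probability $1/b$. Restrict a shortest linearization of $P$ to each group and concatenate the results. The algorithm does at least as well as this.

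A step with $a$ actions from $a'$ bundles contributes expected savings $a-a'+\binom{a'}2/b\ge(a-1)/b$. Summing over steps gives the first bound. If $a=n\le b$, the contribution is at least $\binom n2/b$, because $\binom n2-\binom{a'}2\le(n-a')b$. Summing over $N/n$ steps gives the second. ∎

Our main result is that this guarantee is optimal up to a constant factor.

**Theorem 2** *Assume Gap-ETH. There is a constant $C_0$ such that the following holds for all fixed integers $n\ge2$, $t\ge1$ and $w>2C_0nt$. Among threaded plans for $n$ agents with at most $w$ threads, no $O(N^t)$-time algorithm distinguishes those that have a perfect linearization from those with*
$$\sigma(P)\le C_0\,\frac{nt}{w}\,N .$$

The constant in $O(N^t)$ may depend arbitrarily on $n$, $t$ and $w$. Any linearization algorithm guaranteed to save more than $C_0ntN/w$ steps on plans of the first kind would distinguish the two kinds. For $w\le2C_0nt$, a bound of $O(ntN/w)$ on the savings is trivial.

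**Theorem 3** *For all fixed $n\ge2$ and $\gamma>0$, it is NP-hard to distinguish threaded plans for $n$ agents that have a perfect linearization from those with $\sigma(P)\le N/(\log N)^\gamma$. Here the number of threads is unbounded.*

The strung out linearization is always within a factor $n$ of the shortest. By Theorem 3, no polynomial-time algorithm achieves a factor $n-\varepsilon$ on threaded plans, for any fixed $\varepsilon>0$, unless $\mathrm P=\mathrm{NP}$.

## 4. An Example of the Reduction

Let agent 1 own threads $u,u'$ and let agent 2 own threads $v,v'$. There are four shared chores, named $uv$, $uv'$, $u'v$ and $u'v'$. Each thread alternates many times between its halves of the two chores that bear its name.

We cut the threads into long blocks of equal length, and write $x_u$ for the number of the block that $u$ has reached. Two actions may be concurrent only if they are halves of the same chore and their block numbers meet that chore's condition:
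$$x_u-x_v=0,\qquad x_u-x_{v'}=0,\qquad x_{u'}-x_v=1,\qquad x_{u'}-x_{v'}\in D .$$

If $D=\{1,3\}$, we give $u'$ a head start of one block and then advance all threads at the same speed. The differences stay fixed, and both agents remain busy until $u'$ ends.

If $D=\{2,3\}$, at most three conditions hold at any position. The agents might try to shift the threads so as to meet each condition in turn. But a substantial shift takes a whole block, while each chore recurs every few steps. Over a short period, a linearization therefore usually behaves like a single assignment to the four variables. Lemma 5 turns this observation into a proof.

## 5. Soundness and Completeness of the Reduction

The proof of Theorem 2 has three elements:

1. A formula is turned into pairwise constraints on $k$ nodes. If the formula is far from satisfiable, only $O(tk)$ of these can hold together.
2. The constraints are replaced by conditions on differences of integers.
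3. The resulting offset system is turned into a plan with one thread per node, plus one extra thread per agent.

Each element may lose only a constant factor. We will use the fact that a graph on $k$ vertices with no subgraph of minimum degree at least $d$ has at most $(d-1)k$ edges. In Sections 5.1, 5.2 and 5.4, $k$ is fixed, and multiplicative constants in sizes, running times and error terms may depend on it. Constants in exponents do not.

### 5.1 From Formulas to Pairwise Constraints

We follow Dinur and Manurangsi (2018) in giving each node a set of clauses and asking that nodes agree on shared variables. Their analysis bounds the fraction of agreeing pairs by $k^{-1+o(1)}$, and Manurangsi (2020) treats constant fractions with the optimal running time. We need the bound $O(t/k)$ throughout the range of $t$. We obtain it by counting connected components, in the spirit of the sampling lemma of Karger, Klein, and Tarjan (1995).

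Let $H$ be a graph on a nonempty set $U\subseteq[k]$, and let $\mathrm{Nb}(v)$ consist of $v$ and its neighbors. For $S\subseteq[k]$, let $\kappa(v,S)$ be the number of components of the induced graph $H[S\cap U]$ that meet $\mathrm{Nb}(v)$. Let $S_j$ be the set of results of $j$ independent uniform draws from $[k]$.

**Lemma 1** *If $H$ has minimum degree at least $d\ge1$, then some $v\in U$ satisfies*
$$\sum_{j\ge0}\Pr[\kappa(v,S_j)\ne1]\le 2k/d .$$

**Proof** Adding $v\in U$ to $S$ changes the number of components of $H[S\cap U]$ by exactly $1-\kappa(v,S)$. This is true even if $v\in S$, since then $\kappa(v,S)=1$. Adding an element outside $U$ changes nothing. The number of components starts at zero and is never negative. Hence, for every $J$,
$$\sum_{j=0}^{J}\sum_{v\in U}\mathbb E[1-\kappa(v,S_j)]\ge0 .$$
Every integer $\kappa\ge0$ satisfies $\mathbf 1[\kappa\ne1]\le2\cdot\mathbf 1[\kappa=0]-(1-\kappa)$. Also, $\kappa(v,S_j)=0$ only if all $j$ draws miss $\mathrm{Nb}(v)$. Therefore
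$$\sum_{j=0}^{J}\sum_{v\in U}\Pr[\kappa(v,S_j)\ne1]\le2|U|\sum_{j\ge0}(1-d/k)^j=2|U|k/d .$$
Let $J$ tend to infinity and average over $v$. ∎

**Lemma 2** *Fix integers $1\le s\le k$, and let $d=\lceil10k/(\eta s)\rceil$. Given a formula as in Gap-ETH with $M$ sufficiently large, put $q=2^{\lfloor5\Delta sM/k\rfloor}$. In time $(Mq)^{O(1)}$ we can construct a relation $R_{uv}$ on the labels $\{0,\dots,q-1\}$ for each pair of nodes $u<v$ in $[k]$, such that:*

*(a) if the formula is satisfiable, some labeling satisfies every relation;*

*(b) if it is far from satisfiable, then for every labeling, the graph of satisfied pairs has no subgraph of minimum degree at least $d$.*

**Proof** Independently for each clause $C$, choose $J_C$ uniformly from $[s]$, and let $S_C$ be the set of results of $J_C$ independent uniform draws from $[k]$. For a variable $\xi$, let $S_\xi$ be the union of $S_C$ over the clauses containing $\xi$. Form a list to which each clause $C$ contributes the entry $S_C$ and one entry $S_\xi$ for each of its variables.

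The list has at most $4M$ entries. Each is distributed as $S_J$, where $J$ is independent of the draws and is a sum of between $1$ and $\Delta$ independent uniform elements of $[s]$. In particular, $J\le\Delta s$, and $\Pr[J=j]\le1/s$ for every $j$.

We first remove the randomness. Let $f(S)$ count the entries equal to $S$, and put $Z=\sum_{S\subseteq[k]}(f(S)-\mathbb Ef(S))^2$. Each entry is independent of all but $O(1)$ others, so $\mathbb EZ=O(M)$. Moreover, $Z$ expands into $O(M^2)$ terms, each depending on the choices for at most $2\Delta$ clauses. The method of conditional expectations thus finds an outcome with $Z=O(M)$ in polynomial time. For this outcome, $\sum_S|f(S)-\mathbb Ef(S)|=O(\sqrt M)$. It follows that:

(∗) For every family of subsets of $[k]$, the number of entries in the family is at most its expectation plus $O(\sqrt M)$.

Let $X_u=\{\xi:u\in S_\xi\}$. An entry contains $u$ with probability at most $\Delta s/k$, so (∗) gives $|X_u|\le5\Delta sM/k$. The labels of $u$ name the assignments to $X_u$ that satisfy every clause $C$ with $u\in S_C$. Unused labels belong to no relation. The relation $R_{uv}$ requires agreement on $X_u\cap X_v$. Restricting a satisfying assignment to each $X_u$ proves (a).

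For (b), suppose that some labeling satisfies all edges of a graph $H$ with vertex set $U$ and minimum degree at least $d$. Take $v$ from Lemma 1, and call $S$ *bad* if $\kappa(v,S)\ne1$. Under the distribution of any entry, this family has probability at most $2k/(ds)\le\eta/5$. Since (∗) holds for all families at once, fewer than $\eta M$ entries are bad.

If $S_\xi$ is not bad, exactly one component of $H[S_\xi\cap U]$ meets $\mathrm{Nb}(v)$. Every node of this component gives $\xi$ a value, and adjacent nodes agree. Assign $\xi$ this common value, and assign the remaining variables arbitrarily.

Now let $C$ be a clause with no bad entry. There is a node $u\in S_C\cap\mathrm{Nb}(v)$. For each variable $\xi$ of $C$, the node $u$ lies in $S_\xi\cap\mathrm{Nb}(v)$, and hence in the component that determined $\xi$. Our assignment therefore agrees on $C$ with the label of $u$, which satisfies $C$. Fewer than $\eta M$ clauses are falsified, so the formula is not far from satisfiable. ∎

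### 5.2 From Labels to Offsets

We will represent label $a$ at node $u$ by the integer $ah_u$. Because only differences are checked, a dishonest assignment may present different labels of $u$ to different neighbors. We limit this by deriving the multipliers $h_u$ from vectors in general position. The argument is a dimension count of a type known from the theory of parallel redrawings (Whiteley, 1996).

Fix $g_1,\dots,g_k\in\mathbb R^5$. A *realization* of a simple graph $F$ on a subset of $[k]$ consists of points $y_u\in\mathbb R^5$ and real numbers $a_{uv}$, one for each ordered pair of adjacent vertices. We require that
$$y_u-a_{uv}g_u=y_v-a_{vu}g_v$$
on every edge, and that $a_{uv}\ne a_{uv'}$ whenever $v\ne v'$.

**Lemma 3** *For every $k$ there are pairwise nonparallel vectors $g_1,\dots,g_k$ with positive integer entries for which no nonempty graph of minimum degree at least $20$ has a realization.*

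**Proof** Fix such a graph $F$, with $r$ vertices. Order its vertices at random, and call a vertex a *seed* if fewer than two of its neighbors precede it. Each vertex is a seed with probability at most $2/21$, so we can fix an order with at most $2r/21$ seeds.

We describe the pairs $(y_u,g_u)$ of a realization in this order. A seed takes ten parameters. Any other vertex $u$ has two earlier neighbors $v,v'$. Put $z=y_v-a_{vu}g_v$ and $z'=y_{v'}-a_{v'u}g_{v'}$. Then
$$g_u=\lambda(z-z'),\qquad y_u=z+a_{uv}g_u,$$
where $\lambda=1/(a_{uv'}-a_{uv})$. So $(y_u,g_u)$ is a polynomial in the earlier data and four new parameters, namely $a_{vu}$, $a_{v'u}$, $a_{uv}$ and $\lambda$.

Whenever $F$ is realizable, the $5r$ coordinates of its vectors $g_u$ are thus values of fixed polynomials in at most $20r/21+4r<5r$ parameters. These polynomials are algebraically dependent. Hence the coordinates satisfy a nonzero polynomial equation that depends only on $F$.

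There are finitely many graphs $F$, and two parallel vectors also satisfy a nonzero polynomial equation. The product of all these polynomials is nonzero at some point with positive integer coordinates. ∎

These vectors depend only on $k$, so they can be built into the reduction. Let $Q$ be $kq$ times their largest entry, and put $h_u=\sum_{j=0}^4g_{u,j}Q^j$. For integers $c_u$ with $|c_u|<q$,
$$\sum_uc_uh_u=0\quad\Longrightarrow\quad\sum_uc_ug_u=0. \tag{1}$$
Indeed, each coordinate of $\sum_uc_ug_u$ is smaller than $Q$ in absolute value, so successive reductions modulo $Q$ show that all of them vanish.

Define $D_{uv}=\{ah_u-bh_v:(a,b)\in R_{uv}\}$. If the labels $a_u$ satisfy all relations, then $x_u=a_uh_u$ satisfies all conditions $x_u-x_v\in D_{uv}$, and $0\le x_u\le K$ for some $K=O(q^5)$.

**Lemma 4** *In case (b) of Lemma 2, every $x\in\mathbb Z^k$ satisfies at most $57dk$ of the conditions $x_u-x_v\in D_{uv}$.*

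**Proof** For each satisfied pair, fix $(a,b)\in R_{uv}$ with $x_u-ah_u=x_v-bh_v$, and call this common integer the *clock* of the pair. Let $H_z$ be the graph formed by the pairs with clock $z$, and let $k_z\ge2$ be its number of vertices. All edges of $H_z$ at $u$ use the same label, $a_u(z)=(x_u-z)/h_u$. So a single labeling satisfies $H_z$, which therefore has at most $dk_z$ edges. It remains to show that $\sum_zk_z\le57k$.

For each $z$, choose $\lfloor k_z/2\rfloor\ge k_z/3$ disjoint pairs of vertices of $H_z$. No pair $\{u,v\}$ is chosen for two clocks $z\ne z'$. Otherwise
$$(a_u(z)-a_u(z'))h_u=z'-z=(a_v(z)-a_v(z'))h_v,$$
and (1) would make $g_u$ and $g_v$ parallel. The chosen pairs thus form a simple graph $F$ with at least $\sum_zk_z/3$ edges.

For an edge $uv$ chosen at clock $z$, put $a_{uv}=a_u(z)$ and $a_{vu}=a_v(z)$. Distinct edges at $u$ have distinct clocks, and so have distinct values $a_{uv}$. The integers $a_{uv}h_u-a_{vu}h_v=x_u-x_v$ sum to zero around every simple cycle. In such a sum, the coefficient of each $h_u$ is a difference of two labels. By (1), the vectors $a_{uv}g_u-a_{vu}g_v$ also sum to zero around every simple cycle, and can therefore be written as $y_u-y_v$.

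This realizes $F$ and all its subgraphs. By Lemma 3, $F$ has at most $19k$ edges, and the bound follows. ∎

### 5.3 From Offsets to Plans

**Lemma 5** *Let $\Omega$ be an offset system with $n$ parts and $k$ nodes, and let $K,m\ge1$ be integers. In time polynomial in $K$, $m$ and the size of $\Omega$, we can construct a threaded plan $P$ for $n$ agents with $k+n$ threads such that:*

*(a) if some assignment with values in $\{0,\dots,K\}$ satisfies every check, then $P$ has a perfect linearization;*

*(b) in all cases, $\sigma(P)\le\big((n-1)\,\mathrm{val}(\Omega)+1/m\big)N$.*

**Proof** Let $T$ be the number of tests, and put
$$c=\tbinom n2,\qquad B=4mK,\qquad W=4mcT,\qquad L=4mckW .$$
Each node $v\in V_i$ gives agent $i$ a thread. It has an action $(v,\rho,e)$ for each *round* $0\le\rho<BL$ and each test $e$ containing $v$. These actions are ordered by round, and within a round by the order of the tests. We call them *regular*, and we call $\lfloor\rho/L\rfloor$ the *block* of $(v,\rho,e)$.

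Two regular actions in different threads are declared nonconcurrent unless they have the same test and their blocks satisfy that test's check on the two nodes. Each agent also has one thread of $KLT$ *filler* actions, which have no nonconcurrency constraints. Each agent has $BLT$ regular actions, so $N=n(B+K)LT$.

*Completeness.* Let $x$ be as in (a). Make one step for each $\tau=-KL,\dots,BL-1$ and each test $e$, in lexicographic order. Let $v$ be the $i$th node of $e$. In this step, agent $i$ performs $(v,\tau+Lx_v,e)$ if that action exists, and otherwise its next filler.

Every regular action occurs once and in order. Its block is $\lfloor\tau/L\rfloor+x_v$, so the blocks of concurrent regular actions differ by $x_u-x_v$, as the checks permit. There are $(B+K)LT$ steps, so each agent uses exactly its $KLT$ fillers. The linearization is perfect.

*Soundness.* Take any linearization. Its saving is at most the number of fillers plus the number of *pairs*, by which we mean pairs of regular actions that share a step. There are at most $N/(4m)$ fillers.

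Cut the linearization into *windows* of $W$ consecutive steps, the last possibly shorter. Since $N\ge W$, there are at most $2N/W$ windows. Call a window *mixed* if it contains actions from two blocks of one thread. It must then contain the two actions on either side of a block boundary, so at most $kB$ windows are mixed. Together they contain at most $ckBW=BL/(4m)\le N/(4m)$ pairs.

For an unmixed window $\omega$, let $x^\omega_v$ be the block of the actions of $v$ in $\omega$. Put $x_v^\omega=0$ if there are none, or if $\omega$ is mixed. For every window, let $r_v^\omega$ be the number of actions of $v$ in $\omega$, divided by the number of tests containing $v$. Thus $\sum_\omega r^\omega_v=BL$.

The actions of $v$ in $\omega$ are consecutive in their thread, so at most $r_v^\omega+1$ of them have any given test. Every pair belongs to one check. In an unmixed window, a check $\chi$ on nodes $u,v$ therefore accounts for at most
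$$\mathbf 1[x^\omega\text{ satisfies }\chi]\,\min(r_u^\omega,r_v^\omega)+1$$
pairs. Over all checks and windows, the terms $+1$ total at most $2cTN/W=N/(2m)$. The saving is thus at most $N/m+Y$, where
$$Y=\sum_\chi\sum_\omega\mathbf 1[x^\omega\text{ satisfies }\chi]\,\min(r_u^\omega,r_v^\omega).$$

Different windows may advance different threads. We merge their assignments by correlated sampling (Kleinberg & Tardos, 2002; Holenstein, 2009), much as Dinur and Steurer (2014) merge partial labelings.

Let $p_v(\omega)=r_v^\omega/(BL)$, which is a probability distribution on windows. Draw an infinite sequence of independent uniform samples $(\omega,\theta)$, where $\omega$ is a window and $\theta\in[0,1]$. Node $v$ *accepts* a sample if $\theta<p_v(\omega)$, and it takes the value $x_v^\omega$ from the first sample that it accepts.

Consider the first sample accepted by at least one of $u$ and $v$. It has window $\omega$ and is accepted by both with probability
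$$\frac{\min(p_u(\omega),p_v(\omega))}{\sum_{\omega'}\max(p_u(\omega'),p_v(\omega'))}\ge\frac{\min(r_u^\omega,r_v^\omega)}{2BL}.$$
These events are disjoint for different $\omega$. The expected number of satisfied checks is therefore at least $Y/(2BL)$. It is also at most $cT\,\mathrm{val}(\Omega)$. Hence
$$Y\le n(n-1)BLT\,\mathrm{val}(\Omega)\le(n-1)\,\mathrm{val}(\Omega)\,N,$$
which proves (b). ∎

### 5.4 The Trade-off

**Proof of Theorem 2** Let $A\ge1$ be a constant, chosen below, and put $C_0=5000A/\eta$. Given $n$, $t$ and $w>2C_0nt$, set
$$k=n\lfloor w/n\rfloor-n,\qquad s=\lfloor k/(At)\rfloor .$$
Then $k+n\le w$ and $k\ge w/2\ge At$. It follows that $s\ge1$ and $s\ge k/(2At)$. Lemma 2 applies with $d\le21At/\eta$ and $q\le2^{5\Delta M/(At)}$. Formulas too small for that lemma are solved directly.

Split $[k]$ into $n$ equal parts. Let $\Omega$ have one test for every choice of one node from each part, with the conditions of Section 5.2 as its checks. Apply Lemma 5 with $m=w$ and $K=O(q^5)$. If the formula is satisfiable, $P$ has a perfect linearization.

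Suppose that the formula is far from satisfiable. All pairs of nodes from different parts are checked equally often, so Lemma 4 gives
$$\mathrm{val}(\Omega)\le\frac{57dk}{\binom n2(k/n)^2}=\frac{114\,dn}{(n-1)k}.$$
Consequently $\sigma(P)/N\le228dn/w+1/w\le C_0nt/w$.

Constructing $P$ and running an $O(N^t)$-time algorithm on it takes time $(Mq)^{O(t)}=M^{O(t)}2^{O(\Delta M/A)}$, with absolute constants in the exponents. For $A$ large enough in terms of $\Delta$ and $\delta$ alone, this is $O(2^{\delta M})$, contrary to Gap-ETH. ∎

### 5.5 Polynomial Time

When the number of nodes grows, the vectors of Lemma 3 can no longer be built in. We use explicit multipliers instead, and make several copies of each node.

**Proof of Theorem 3** Let $G$ be a projection game of size $\Lambda$, with edge set $E$ and labels $\{0,\dots,q-1\}$, taken from the Fact with $\beta=4\gamma+4$. We may assume that $\Lambda$ is large.

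We first form a constraint system $\Gamma$, an $n$-part version of the symmetrized game of Dinur and Steurer. Each $V_i$ is a copy of the left vertices. There is a test for each edge $f$ and each $(j_1,\dots,j_n)\in[|E|]^n$. Let $f_0,\dots,f_{r-1}$ be the edges at the right end of $f$. The $i$th node of the test is the left end of $f_{j_i\bmod r}$. Each check asks that the two labels have defined and equal projections along their edges. If $G$ has value $1$, so does $\Gamma$.

We claim that $\mathrm{val}(\Gamma)\le4\,\mathrm{val}(G)$. Fix an assignment and two parts $V_i,V_j$. Label the left side of $G$ as in $V_i$, and label each right vertex by projecting the $V_j$-label along a random incident edge (arbitrarily, if the projection is undefined). Taking expectations shows that two independent uniform edges at the right end of a random edge pass the check with probability at most $\mathrm{val}(G)$. In a random test with a given $f$, the two edges are independent, and each takes any particular value with probability at most $2/r$. The claim follows.

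Next we form an offset system $\Omega$. Put $p=\lceil(\log\Lambda)^\beta\rceil$ and $Q=4q(np)^3$, and let $h_z=\sum_{j=0}^3(zQ)^j$ for $z\in[np]$. These numbers have the following property:

(∗∗) If $\sum c_zh_z=0$ over at most four distinct indices, with integers $|c_z|<q$, then every $c_z$ is zero.

Indeed, as in (1), the sums $\sum c_zz^j$ vanish for $j=0,\dots,3$, and Vandermonde matrices are nonsingular.

Replace each $v\in V_i$ by copies $(v,\alpha)$ for $\alpha\in[p]$, with multipliers $h_{v,\alpha}=h_{(i-1)p+\alpha}$. Replace each test by its $p^n$ copies. A check with relation $R$ becomes
$$x_{u,\alpha}-x_{v,\alpha'}\in\{ah_{u,\alpha}-bh_{v,\alpha'}:(a,b)\in R\}.$$
If labels $a_v$ satisfy $\Gamma$, then $x_{v,\alpha}=a_vh_{v,\alpha}$ satisfies $\Omega$, with values at most $K=q\max_zh_z=\Lambda^{O(1)}$.

Conversely, take any assignment $x$ for $\Omega$. For each part $i$, choose $\alpha_i,\alpha_i'\in[p]$ independently and uniformly. Give $v\in V_i$ the label $a$ if $\alpha_i\ne\alpha_i'$ and
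$$x_{v,\alpha_i}-ah_{v,\alpha_i}=x_{v,\alpha_i'}-a'h_{v,\alpha_i'}$$
for some label $a'$. By (∗∗), there is at most one such $a$. If there is none, use the label $0$.

Consider a check of $\Gamma$ on $u\in V_i$ and $v\in V_j$, and suppose that $x$ satisfies it for a fraction $\mu$ of the $p^2$ pairs of copies. By two applications of the Cauchy–Schwarz inequality, all four pairs in $\{\alpha_i,\alpha_i'\}\times\{\alpha_j,\alpha_j'\}$ are satisfied with probability at least $\mu^4$. With probability at least $\mu^4-2/p$, they also form a cycle on four distinct nodes.

In that event, choose witnessing labels for each of the four pairs and sum the differences around the cycle. By (∗∗), each node uses the same label in both of its pairs. The four clocks are then equal, so $u$ and $v$ receive the labels that witness the pair $(\alpha_i,\alpha_j)$, and the check is satisfied. Averaging over checks and using convexity,
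$$\mathrm{val}(\Omega)^4\le\mathrm{val}(\Gamma)+2/p\le4\,\mathrm{val}(G)+2/p .$$

Finally, apply Lemma 5 with $m=p$. The whole reduction takes polynomial time. If $G$ has value $1$, then $P$ has a perfect linearization. If $\mathrm{val}(G)\le(\log\Lambda)^{-\beta}$, then $\sigma(P)/N\le2n(\log\Lambda)^{-\gamma-1}$. This is at most $(\log N)^{-\gamma}$, because $N\le\Lambda^{O(1)}$. ∎

### 5.6 Promotion and Demotion in POMP

POMP does not leave nonconcurrency constraints for a later scheduler. Its Nonconcurrency Enforcement step orders each conflicting pair, by promotion or demotion. This only moves the difficulty into the planner.

A threaded plan $P$ defines a planning problem without delete effects. Each action $a$ adds $done(a)$. It requires $done(a')$ if it has an immediate predecessor $a'$, and its concurrent action list forbids every $b$ for which $P$ has the constraint $a\ne b$. The initial state is empty, and the goal is that the last action of every thread be done.

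Each subgoal of this problem arises once and has one achiever. So POMP inserts exactly the actions of $P$ and returns a *resolution* of $P$, that is, an acyclic plan in which each $\ne$ has been replaced by $<$ or $>$. If $P$ has a perfect linearization, the choices that agree with it preserve it.

**Corollary** *Fix $n\ge2$ and $\gamma>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time procedure for producing resolutions guarantees a resolution $P'$ with $\sigma(P')>N/(\log N)^\gamma$ for every sufficiently large threaded plan $P$ that has a perfect linearization.*

**Proof** In the plans of Lemma 5, any two regular actions of one agent are ordered or declared nonconcurrent. A resolution $P'$ is therefore covered by $2n$ chains, one regular chain and one filler chain per agent. The search used in Theorem 1, modified to respect all predecessors, computes $\sigma(P')$ in time $N^{O(n)}$. Since $\sigma(P')\le\sigma(P)$, such a procedure would distinguish the two cases of Theorem 3. ∎

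## 6. Concluding Remarks

Boutilier and Brafman showed that representing and generating concurrent plans calls for only modest additions to a single-agent planner. Our results leave that conclusion intact, but they limit how well such a planner can use its agents. On threaded plans a valid execution is trivial to find. Yet under Gap-ETH, the share of concurrency that can be guaranteed grows only in proportion to the exponent of the running time. For a fixed team, recovering any constant share requires an exponent linear in the number of threads, as exhaustive search does.

The bounds concern the worst case. Our plans have very long threads and a dense nonconcurrency relation, and we have not tried to make $C_0$ small. Domains in which most actions do not interact may behave much better.

Two questions remain open. The first is whether the trade-off of Theorem 2 follows from the ordinary Exponential Time Hypothesis. The second is whether the bound in Theorem 3 can be lowered to $N^{1-\varepsilon}$ for some $\varepsilon>0$.
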